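\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite,amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}
\title{A sharp network-independent law for distributed allocation of one resource under bounded false data injection attacks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how much damage a bounded false data injection (FDI) attack can do to the distributed allocation of a single resource. The agents have smooth strongly convex costs and communicate over a fixed connected undirected graph. Each marginal cost is available only through one shared measurement, which the attacker shifts by at most $\eps$. Under the Laplacian-gradient algorithm, the long-run share of the misallocated resource that is supplied at more than $k$ above the optimal price is at most $\min\{1,e^{1-k/(2\eps)}\}$, whatever the graph and the costs. This law is optimal in two classes: linear time-invariant local algorithms that are exact on rings of all sizes, and algorithms with a continuous, odd, strictly increasing coupling. For quadratic costs we also find the exact worst-case weighted fraction of mispriced agents. With unit edge weights, the asymptotic price error of every agent is at most logarithmic in the number of agents and in the condition number of the costs. Under a standard primal-dual algorithm it can grow polynomially with the number of agents. A local controller extends the guarantees to unknown first-order dynamics and bounded actuator attacks.
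\end{abstract}

\section{Introduction}
Economic dispatch and load balancing require many agents to divide a fixed quantity at the least total cost, using only local communication. Two families of algorithms are widely used. Laplacian-gradient algorithms move the resource towards neighbors with a lower marginal cost \cite{Ho,Xiao,CC}, sometimes through a nonlinear coupling \cite{Doost}. Primal-dual algorithms let the agents agree on a price \cite{Yi}. With correct data, both reach the optimum.

Less is known when the data are false. Byzantine-resilient methods tolerate arbitrary messages from a limited set of agents \cite{Turan,Wang}. Cai, Nan and Gao \cite{Cai} considered the complementary case, in which every agent suffers a bounded FDI attack. They bounded the error of a primal-dual algorithm through a converse Lyapunov function and proposed extended state observers to reduce it. Their observers are driven by the uncorrupted differences between neighbors, so the attainable accuracy remains open when only corrupted signals are available. Input-to-state stability of saddle-point dynamics is proved in \cite{CMLC}. Such estimates use the Euclidean norm. For $N$ agents and an attack of amplitude $\eps$, they give an individual agent a guarantee of order $\eps\sqrt N$ at best.

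Finer results exist for linear dynamics, that is, for quadratic costs. Frasca \textit{et al.} \cite{Frasca} bounded the worst-case disagreement of averaging with bounded errors in terms of the spectrum. Bamieh \textit{et al.} \cite{Bamieh} found limits of local feedback under random noise. Egert \textit{et al.} \cite{Egert} recently proved a maximal $L^q$-regularity bound for real symmetric contraction semigroups whose constant grows linearly in $q$. For linear averaging this implies an exponential tail on every graph. These methods do not cover nonquadratic costs.

This paper finds the exact worst case over all networks and all smooth strongly convex costs. We treat one resource, a fixed undirected graph, and one corrupted copy of each agent's signal. The contributions are as follows.

1) Under the Laplacian-gradient algorithm, at most a share $\min\{1,e^{1-k/(2\eps)}\}$ of the long-run misallocation is overpriced by more than $k$ (Theorem \ref{t:convex}). The graph, its size and the curvature of the costs do not enter. For quadratic costs we obtain a sharp bound on the weighted fraction of overpriced agents (Theorem \ref{t:quad}).

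2) No linear time-invariant local algorithm that is exact on all rings improves either bound, whatever linear observers it contains (Theorem \ref{t:lin}). No continuous, odd, strictly increasing coupling improves the first bound. If such a coupling is nonlinear on $[-2\eps,2\eps]$, the attacker can cause errors proportional to $N$ (Theorem \ref{t:nonlin}).

3) With unit weights and costs of condition number $l/m$, the Laplacian-gradient algorithm keeps every asymptotic price error within $O(\eps\log(Nl/m))$, and the order $\log N$ is attained (Theorem \ref{t:worst}). The primal-dual algorithm analyzed in \cite{Cai} can suffer errors of order $\eps N^c$ with $c>0$ (Theorem \ref{t:pd}).

The upper bounds rest on a family of Lyapunov functions, one for each price cap. The projection that defines them is known as partial balayage or the divisible sandpile \cite{GS,LP}, and was used in \cite{OSS} to obtain a dimension-free bound for the Riesz transform. The lower bounds adapt staircase laminates \cite{CFM} and the separation of frequencies in \cite{Bourgain,GMS}. The quadratic case follows the pattern of Burkholder's inequalities for bounded martingales \cite{Burk}.

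Section II formulates the problem. Section III proves the limits on robustness. Section IV analyzes an algorithm that attains them. Section V gives an example, and Section VI concludes.

Notations: $v^+=\max\{v,0\}$ and $\iota=\sqrt{-1}$. The Euclidean and $\ell_1$ norms are $\|\cdot\|$ and $\|\cdot\|_1$. The vector of ones is $1_N$, an indicator is $\mathbf 1\{\cdot\}$, and $L^\dagger$ is the pseudoinverse of $L$. The circle $\mathbb T=\mathbb R/2\pi\mathbb Z$ carries its uniform probability measure. For a signal $v$, let $\av{v}=\limsup_{T\to\infty}\frac1T\int_0^Tv(t)\,dt$.

\section{Problem formulation}
This section describes the problem, the attack, the algorithms to be compared, and the measures of damage.

\subsection{Resource Allocation Problem}
Agents $i=1,\ldots,N$, with $N\ge2$, have decisions $x_i\in\mathbb R$ and demands $d_i\in\mathbb R$. They seek to solve
\begin{equation}\label{op}
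\min_{x\in\mathcal H}\ \sum_{i=1}^Nf_i(x_i),\qquad \mathcal H=\{x\in\mathbb R^N:1_N^Tx=1_N^Td\}.
\end{equation}

\begin{assumption}\label{a1}
Each $f_i$ is differentiable, and there are $0<m\le l$ with $m\le (f_i'(u)-f_i'(v))/(u-v)\le l$ for all $i$ and $u\ne v$.
\end{assumption}

At the unique optimum $x^*$, all marginal costs equal a price $p^*$. Subtracting $p^*x_i$ from each cost changes neither the optimum nor differences of marginal costs, so we take $p^*=0$. Then $p_i=f_i'(x_i)$ is the price error of agent $i$. The supply function $S_i=(f_i')^{-1}$ satisfies $S_i(0)=x_i^*$.

\subsection{Agent's Dynamics}
Agent $i$ measures its own state, which obeys
\begin{equation}\label{ad}
\dot x_i=g_i(x_i)+u_i+u_i^a .
\end{equation}
Here $g_i$ is unknown and locally Lipschitz, $u_i$ is the control, and $u_i^a$ is an actuator attack.

\begin{assumption}\label{a2}
The communication graph is fixed, undirected and connected, with weights $a_{ij}=a_{ji}\geq0$.
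\end{assumption}

Its Laplacian $L$ has eigenvalues $0=\rho_1<\rho_2\le\cdots\le\rho_N$. The set of neighbors of agent $i$ is $\mathcal N_i$.

\subsection{Attack Model}
The marginal cost of agent $i$ is available, to that agent and to the others, only through
\begin{equation}\label{sensor}
w_i(t)=p_i(t)+b_i(t).
\end{equation}

\begin{assumption}\label{a3}
The attacks are measurable, each $u_i^a$ is bounded, and $|b_i(t)|\le\eps$ for all $i,t$, where $\eps>0$. The agents do not know these bounds.
\end{assumption}

\begin{remark}
As in \cite{Cai}, an exchanged signal has one corrupted copy, which enters every difference in which that signal appears. Here the exchanged signal is the marginal cost, and no clean copy is available. The upper bounds need no bound on the derivative of the attack. The attacks constructed in Section III have bounded derivatives, as required in \cite{Cai}.
\end{remark}

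\subsection{Distributed Resource Allocation Algorithms}
For $g_i=0$ and $u_i^a=0$, the Laplacian-gradient algorithm \cite{Ho,Xiao,CC} is
\begin{equation}\label{flow}
\dot x=-Lw,\qquad x(0)=d.
\end{equation}
It belongs to both of the following classes.

A \emph{linear local algorithm} has, on a ring with $d=0$, the form
\begin{equation}\label{lin}
\dot\zeta_i=\sum_{|j|\le\ell}(A_j\zeta_{i+j}+B_jw_{i+j}),\qquad x_i=C\zeta_i,\qquad \zeta_i(0)=0,
\end{equation}
with indices modulo $N$. The radius $\ell$, the dimension of $\zeta_i$ and the real matrices are arbitrary, but do not depend on $N$ or the costs. We call it \emph{exact} if, without attacks, $x(t)$ converges to the optimum on every ring for all costs $\frac12x_i^2+\beta_ix_i$. This class contains the primal-dual algorithm of \cite{Cai}, and all its extensions by linear filters or observers that preserve exactness.

An algorithm with \emph{coupling} $h$ has the form
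\begin{equation}\label{nonlin}
\dot x_i=\sum_{j\in\mathcal N_i}a_{ij}h(w_j-w_i),\qquad x(0)=d,
\end{equation}
where $h$ is continuous, odd and strictly increasing. Examples are signed fractional powers and $\tanh$.

\subsection{Damage under FDI Attacks}
For $k\ge0$, the amount of resource supplied at more than $k$ above the optimal price is
\[
M_k=\sum_{i=1}^N(x_i-S_i(k))^+ .
\]
For feasible $x$, $M_0=\frac12\|x-x^*\|_1$ is the total misallocation. For quadratic costs, define also
\[
R_k=\sum_{i=1}^N\pi_i\mathbf 1\{p_i\ge k\},\qquad \pi_i=\frac{1/f_i''}{\sum_j1/f_j''}.
\]
With equal curvatures, $R_k$ is the fraction of agents whose price error is at least $k$. Underpricing is covered by replacing $x$ with $-x$. The worst cases will be given by
\[
\Phi(\tau)=\min\{1,e^{1-\tau/2}\},\qquad
\Psi(\tau)=\begin{cases}1-\tau/2,&0<\tau\le3/2,\\ \frac14e^{3-2\tau},&\tau\ge3/2.\end{cases}
\]

\section{Robustness of Distributed Resource Allocation Algorithms}
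This section proves lower bounds on the damage. Throughout it, $g_i=0$, $u_i^a=0$, $d=0$, and edges have unit weight.

\subsection{Linear Local Algorithms}
An exact algorithm must follow a static bias that varies in space, and must ignore a slow bias that is uniform in space. The attacker alternates the two on many scales.

A \emph{ladder} consists of points $P_0,\ldots,P_n$ and fallback points $P_1',\ldots,P_n'$ in the $(x,w)$-plane. The point $P_0$ lies on the $w$-axis, each segment $[P_j',P_j]$ is horizontal or vertical, and
\[
P_{j-1}=q_jP_j+(1-q_j)P_j',\qquad 0<q_j<1 .
\]
Its \emph{weight} is $q=q_1\cdots q_n$. Let $\Gamma$ be the union of these segments and $[0,P_0]$.

\begin{lemma}\label{l:ladder}
Fix an exact linear local algorithm, a ladder and $\eta>0$. There are a ring and a solution of \eqref{lin}, with $x$ and $w$ bounded and Lipschitz in time, such that:

1) every $(x_i(t),w_i(t))$ is within $\eta$ of $\Gamma$, and $|w_{i+1}(t)-w_i(t)|\le3\eta$;

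2) the time-averaged fraction of agents within $\eta$ of $P_n$ has lower limit at least $q-\eta$;

3) the time average of $\sum_ix_i$ tends to zero.
\end{lemma}

Proof: We generate the solution by putting $w=x+\beta(t)$ in \eqref{lin} for a suitable input $\beta$.

\emph{Step 1: Frequency response.} Let $A(z)=\sum A_jz^j$ and $B(z)=\sum B_jz^j$. At spatial frequency $\xi$, the transfer function from $\beta$ to $-x$ is $H(s,e^{\iota\xi})$, where
\[
H(s,z)=-C(sI-A(z)-B(z)C)^{-1}B(z).
\]
A constant $\beta$ corresponds to the costs $\frac12x_i^2+\beta_ix_i$, whose optimum is $x_i=-\beta_i+\frac1N\sum_j\beta_j$. By exactness, for $\xi\in2\pi\mathbb Q$ the step response converges. Hence the strictly proper function $H(\cdot,e^{\iota\xi})$ is stable. Its value at $s=0$ is $1$ if $e^{\iota\xi}\ne1$, and $0$ otherwise.

Write $H=H_1/H_2$ with $H_1,H_2$ coprime in $\mathbb C[z,z^{-1}][s]$ and $H_2$ monic in $s$. Their resultant is a nonzero Laurent polynomial, so $H_1(\cdot,z)$ and $H_2(\cdot,z)$ have a common root for only finitely many $z\neq0$. This gives two facts.

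(a) For all small nonzero $\xi\in2\pi\mathbb Q$, we have $H_2(0,e^{\iota\xi})\ne0$. So $H$ is jointly continuous at $(0,e^{\iota\xi})$, with value $1$.

(b) For all small real $\omega\ne0$, we have $H_2(\iota\omega,1)\ne0$. So $H$ is jointly continuous at $(\iota\omega,1)$. Moreover $H(\iota\omega,1)\to0$ as $\omega\to0$.

\emph{Step 2: A pattern on $\mathbb T^n$.} Choose a continuous map $\Lambda_j:\mathbb T\to[P_j',P_j]$ with mean $P_{j-1}$ that equals $P_j$ on an arc $I_j$ of measure close to $q_j$. Start with $Z_0=\Delta_0=P_0$ and $\chi_0=1$, and define
\[
\Delta_j=\chi_{j-1}(\phi_1,\ldots,\phi_{j-1})\,(\Lambda_j(\phi_j)-P_{j-1}),\qquad Z_j=Z_{j-1}+\Delta_j .
\]
Here $\chi_j:\mathbb T^j\to[0,1]$ is continuous, vanishes outside the box $\Omega_{j-1}\times I_j$ (outside $I_1$ if $j=1$), and equals $1$ on a slightly smaller box $\Omega_j$. By induction, $Z_j=P_j$ wherever $\chi_j>0$. Therefore
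\begin{equation}\label{onladder}
Z_{j-1}+\alpha\Delta_j\in\Gamma\qquad(0\le\alpha\le1).
\end{equation}
We make these choices so that $\Omega_n$ has measure at least $q-\eta$.

For $j\ge1$, the function $\Delta_j$ is parallel to one axis and has mean zero in $\phi_j$. Approximate it uniformly by a Fej\'er mean $\tilde\Delta_j$, which keeps both properties. Each monomial $\exp(\iota\sum_{j'\le j}n_{j'}\phi_{j'})$ of $\tilde\Delta_j$ then has $n_j\ne0$. Put $\tilde\Delta_0=\Delta_0$. Let $\beta^{(j)}$ be the second coordinate of $\tilde\Delta_j$ minus the first.

\emph{Step 3: Choice of frequencies.} For agent $i$ at time $t$, set $\phi_j=\psi_j+\nu_ji$ if step $j$ is horizontal, and $\phi_j=\psi_j+\nu_jt$ if it is vertical. Choose positive $\nu_n,\nu_{n-1},\ldots,\nu_1\in2\pi\mathbb Q$ in this order, each sufficiently small given those already chosen. Take $N\ge3$ with all $N\nu_j\in2\pi\mathbb Z$.

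There are finitely many monomials. A monomial of $\beta^{(j)}$ becomes a wave whose frequency pair $(\omega,\xi)$ is as close as we wish to $(0,n_j\nu_j)$ for a horizontal step, and to $(n_j\nu_j,0)$ for a vertical step. By (a) and (b), its multiplier $H$ is as close as we wish to $1$ or $0$, respectively. The steady-state response is $(x,w)=(-H\beta,(1-H)\beta)$. Thus the steady-state response to $\beta^{(j)}$ is as close as we wish to $\tilde\Delta_j$, uniformly in $i$, $t$ and $\psi$. For $j=0$ it equals $\Delta_0$.

\emph{Step 4: Starting from rest.} Use the input $\beta=\sum_{j=0}^n\alpha_j(t)\beta^{(j)}$, where $\alpha_j$ rises linearly from $0$ to $1$ on $[jT,(j+1)T]$ and is constant before and after. The impulse response decays exponentially, and each $\alpha_j$ is $1/T$-Lipschitz. So the response differs by $O(1/T)$, uniformly, from the sum of the steady-state responses weighted by $\alpha_j(t)$.

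For accurate approximations and large $T$, the pair $(x_i,w_i)$ is therefore within $\eta$ of $\sum_j\alpha_j\Delta_j$. This point lies in $\Gamma$ by \eqref{onladder}. By uniform continuity, it changes by at most $\eta$ between neighbors when the $\nu_j$ are small. This proves 1). The input is bounded and Lipschitz, hence so are $x$ and $w$.

The phases are periodic in $i$ and $t$. The fraction of pairs $(i,t)$ with $\phi\in\Omega_n$, averaged over $\psi\in\mathbb T^n$, is the measure of $\Omega_n$. Some $\psi$ therefore gives 2). Finally, the input is eventually periodic and the spatially constant mode has zero static gain, which gives 3). $\hfill\blacksquare$

\begin{theorem}\label{t:lin}
Fix an exact linear local algorithm and $k,\eps>0$. Consider rings and Lipschitz attacks with $|b_i(t)|\le\eps$.

1) The supremum of $\av{M_k}/\av{M_0}$ over these and over costs satisfying Assumption \ref{a1} is at least $\Phi(k/\eps)$. Identical costs suffice.

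2) For $f_i=\frac12x_i^2$, the supremum of $\av{R_k}$ is at least $\Psi(k/\eps)$.
\end{theorem}

Proof: Give all agents a cost $f$ with $f'(0)=0$, so that $x^*=0$. Suppose a ladder satisfies $|w-f'(x)|<\eps$ on $\Gamma$. For small $\eta$, the solution in Lemma \ref{l:ladder} is then the response of the algorithm to the admissible attack $b_i=w_i-f'(x_i)$. It remains to choose $f$ and the ladder.

1) Take an integer $J\ge3$, a number $K>1$, and $\delta=\eps/J$. Let $n\ge0$ be the least integer for which $n'=n+2J-3$ satisfies $(n'-1)\delta\ge k$. Put
\[
\bar x_j=K^j-1,\qquad \bar w_j=(j+J-2)\delta .
\]
Let $f'(x)=\delta\log_K(1+x)$ on $[\bar x_{-1},\bar x_{n'}]$, extended by its tangent lines. Then Assumption \ref{a1} holds and $f'(\bar x_j)=j\delta$ for $-1\le j\le n'$.

Start at $(0,\bar w_0)$. For $j=0,\ldots,n-1$, take two steps:
\begin{itemize}
\item horizontally to $\bar x_{j+1}$, with fallback $\bar x_{j-1}$ and weight $1/(K+1)$;
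\item vertically to $\bar w_{j+1}$, with fallback $(j+2-J)\delta$ and weight $1-1/(2J-3)$.
\end{itemize}
Finish with a horizontal step to $\bar x_{n'}$, with fallback $\bar x_{n-1}$. Its weight is at least $(1-1/K)K^{n-n'}$. Checking endpoints shows that $|w-f'(x)|\le\eps-\delta$ on every segment.

At the last point, $x-S_i(k)\ge\bar x_{n'}-\bar x_{n'-1}=(1-1/K)K^{n'}$. Lemma \ref{l:ladder} gives, as $\eta\to0$,
\[
\frac{\av{M_k}}N\ge\Big(1-\frac1K\Big)^2\Big(\frac K{K+1}\Big)^n\Big(1-\frac1{2J-3}\Big)^n-o(1).
\]
For $\eta<1/K$ we have $x_i>-1$. Hence $M_0\le N+\sum_ix_i$ and $\av{M_0}\le N$. Let $\eta\to0$, then $K\to\infty$, then $J\to\infty$. Since $n/J\to(k/\eps-2)^+$, the lower bound tends to $\Phi(k/\eps)$.

2) We first build ladders in the strip $|w-x|\le1$ that end at $x=\tau$. If $\tau\le3/2$, start at $(0,\tau-1)$ and step horizontally to $\tau$, with fallback $\tau-2$. The weight is $1-\tau/2$.

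If $\tau>3/2$, start at $(0,\frac12)$ and step horizontally to $\frac12$, with fallback $-\frac12$. Let $\delta=(\tau-\frac32)/n<1$, and repeat the following $n$ times. From $(v,v)$, step horizontally to $v+\delta$ with fallback $v-1$, then vertically to $v+\delta$ with fallback $v+\delta-1$. Finally step horizontally to $\tau$, with fallback $\tau-2$. The weight is
\[
\frac14\Big(\frac{1-\delta}{1+\delta}\Big)^n\longrightarrow\frac14e^{3-2\tau}\qquad(n\to\infty).
\]
For $\tau>k/\eps$, scale the ladder by a factor $\eps'\in(k/\tau,\eps)$ and apply Lemma \ref{l:ladder}. Then let $\tau\downarrow k/\eps$. $\hfill\blacksquare$

\subsection{Nonlinear Couplings}
A nonlinear coupling lets the attacker turn an oscillation into a steady flow of resource.

\begin{theorem}\label{t:nonlin}
Fix $\eps>0$ and a continuous, odd, strictly increasing $h$ in \eqref{nonlin}.

1) If $h$ is not linear on $[-2\eps,2\eps]$, there is $\gamma\ne0$, independent of $N$, with the following property. On every line graph with $f_i=\frac12x_i^2$, some periodic $C^1$ attack with $|b_i|\le\eps$ gives
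\[
\limsup_{t\to\infty}\big|x_i(t)-\gamma\big(i-\tfrac{N+1}2\big)\big|\le\eps\quad\text{for all } i.
\]

2) For every such $h$, linear or not, and every $k>0$, the supremum of $\av{M_k}/\av{M_0}$ over line graphs and rings, under Assumptions \ref{a1} and \ref{a3}, is at least $\Phi(k/\eps)$.
\end{theorem}

Proof: 1) A continuous function that is additive on $[0,2\eps]$ is linear there. So there are $u,v>0$ with $u+v<2\eps$ and $h(u)+h(v)\ne h(u+v)$. Take the $1$-periodic function with values $0,u,u+v$ on successive thirds of a period. Subtract $(u+v)/2$ and mollify. For a fine mollification we obtain a smooth $a$ with $\max|a|<\eps$ such that
\[
\bar h(\gamma)=\int_0^1h\big(\gamma+a(s+\tfrac13)-a(s)\big)\,ds
\]
satisfies $\bar h(0)\ne0$. Since $\bar h(-2\eps)<0<\bar h(2\eps)$, it has a zero $\gamma$ with $0<|\gamma|<2\eps$.

Let $x_i^\circ=\gamma(i-\frac{N+1}2)$, and define
\[
\hat w_i(t)=x_i^\circ+a\Big(\frac tT+\frac i3\Big),\qquad
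\hat x_i(t)=x_i^\circ+\int_0^t\sum_{j\in\mathcal N_i}h(\hat w_j-\hat w_i)\,ds .
\]
The flow on each edge has mean zero. Thus $\hat x$ is feasible and $T$-periodic, and $|\hat x_i-x_i^\circ|\le2Th(4\eps)$. Choose $T$ so that this is below $\eps-\max|a|$. Then $b=\hat w-\hat x$ is admissible, and $\hat x$ solves the differential equation in \eqref{nonlin} under this attack.

For any feasible solution $x$ under the same attack, put $e=x-\hat x$. With $\nabla e_i=e_{i+1}-e_i$,
\[
\frac d{dt}\frac{\|e\|^2}2=-\sum_{i<N}\nabla e_i\,\big[h(\nabla\hat w_i+\nabla e_i)-h(\nabla\hat w_i)\big].
\]
The right side is continuous, periodic in $t$, and negative for every nonzero $e\perp1_N$. Hence $e\to0$.

2) In case 1), both $\av{M_k}$ and $\av{M_0}$ equal $|\gamma|N^2/8+O(N)$, so their ratio tends to $1$. Otherwise $h(v)=cv$ on $[-2\eps,2\eps]$. Apply the proof of Theorem \ref{t:lin} to $\dot x=-cLw$, with $3\eta<2\eps$. By part 1) of Lemma \ref{l:ladder}, the resulting trajectories also solve \eqref{nonlin}. $\hfill\blacksquare$

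\subsection{The Primal-Dual Algorithm}
Consider the algorithm of \cite[Section III]{Cai} with $f_i=\frac12x_i^2$. Under that paper's attack on the exchanged multipliers, it reads
\begin{equation}\label{pd}
\dot x=-x-\lambda,\qquad \dot\lambda=-L(\lambda+b)-Lz+x,\qquad \dot z=L(\lambda+b).
\end{equation}

\begin{theorem}\label{t:pd}
There are absolute constants $c_1,c_2>0$ such that, on every complete binary tree of depth $n\ge2$, some sinusoidal attack with $|b_i|\le\eps$ makes the root's decision in \eqref{pd} satisfy $\limsup_{t\to\infty}|x_{\rm root}(t)|\ge c_1\eps N^{c_2}$.
\end{theorem}

Proof: Let $s=\iota\omega$, $\mu=s^2+s/(s+1)$ and $Q(\rho)=\rho^2+s\rho+\mu$. Complex amplitudes give a solution proportional to $e^{st}$ if
\[
Q(L)\lambda=-(L^2+sL)b,\qquad x=-\lambda/(s+1),\qquad z=L(\lambda+b)/s.
\]
For any vector $\varphi$, the pair $b=Q(L)\varphi$, $\lambda=\mu\varphi-b$ satisfies the first equation.

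For small $\omega>0$, we have $\mu\neq0$, and $Q$ has a root $\rho=\sqrt\omega e^{-\iota\pi/4}+O(\omega)$. Let $\varphi$ take the value $\varphi_j$ at depth $j$, where
\[
\varphi_0=1,\qquad\varphi_1=1-\rho/2,\qquad 2\varphi_{j+1}=(3-\rho)\varphi_j-\varphi_{j-1}.
\]
The characteristic roots are $1-\rho+O(|\rho|^2)$ and $\frac12+O(|\rho|)$. Fix $\omega$ so small that both lie inside the unit disk. Then $\varphi_j=O(\vartheta^j)$ for some $\vartheta\in(0,1)$.

The vector $(L-\rho I)\varphi$ vanishes except at the leaves. So $b=Q(L)\varphi$ is supported on the last two levels and has entries $O(\vartheta^n)$. At the root, $x=-\mu/(s+1)$. Scaling by a constant times $\eps\vartheta^{-n}$ and taking real parts gives a periodic solution with the stated amplitude, since $N=2^{n+1}-1$.

Any other solution differs from this one by a solution with $b=0$. Along the latter, $\frac d{dt}\frac12(\|x\|^2+\|\lambda\|^2+\|z\|^2)\le-\|x\|^2$, so $x\to0$ by Barbalat's lemma. $\hfill\blacksquare$

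\section{Resilient Distributed Resource Allocation Algorithm}
We now show that \eqref{flow} attains the limits of Theorem \ref{t:lin}. To handle \eqref{ad}, each agent runs \eqref{flow} on a reference $r_i$ and tracks it with a funnel controller \cite{IRS,LT}:
\begin{equation}\label{alg}
\begin{aligned}
\dot r_i&=-\sum_{j=1}^Na_{ij}(w_i-w_j),\qquad r_i(0)=d_i,\\
u_i&=\dot r_i-\frac{\sigma_i}{1-\sigma_i^2},\qquad \sigma_i=\frac{x_i-r_i}{\varrho_i(t)},\qquad \varrho_i(t)=(1+|x_i(0)-d_i|)e^{-t}.
\end{aligned}
\end{equation}
The agents need not know $N$, $m$, $l$ or any attack bound. If $g_i=0$, $u_i^a=0$ and $x(0)=d$, then $x=r$ and \eqref{alg} reduces to \eqref{flow}.

\begin{lemma}\label{l:track}
Under Assumptions \ref{a1}--\ref{a3}, the solution of \eqref{ad}, \eqref{sensor}, \eqref{alg} exists for all $t\ge0$. The signals $x,r,w,u$ are bounded, and $|x_i-r_i|<\varrho_i$.
\end{lemma}

Proof: Consider the maximal interval on which all $|\sigma_i|<1$. There $r\in\mathcal H$ and $w_i=f_i'(r_i)+\tilde b_i$, with $|\tilde b_i|\le\eps+l\varrho_i$. The function $U=\frac12(r-x^*)^TL^\dagger(r-x^*)$ satisfies
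\begin{equation}\label{U}
\dot U=-(r-x^*)^Tw\le-m\|r-x^*\|^2+\max_i|\tilde b_i|\,\|r-x^*\|_1 .
\end{equation}
So $r$, $x$ and $w$ are bounded on this interval. Moreover,
\[
\varrho_i\dot\sigma_i=g_i(x_i)+u_i^a+\varrho_i\sigma_i-\frac{\sigma_i}{1-\sigma_i^2}.
\]
The first three terms on the right are bounded, so $|\sigma_i|$ decreases whenever it is close enough to $1$. Thus $\sigma_i$ stays in a compact subset of $(-1,1)$, which proves the claims. $\hfill\blacksquare$

For any $\eps'>\eps$, the reference eventually obeys $\dot r=-Lw$ under an attack of amplitude at most $\eps'$, and $x-r\to0$. The bounds below are asymptotic and continuous in $k$ and $\eps$. It is therefore enough to prove them for bounded solutions of
\begin{equation}\label{red}
\dot x=-Lw,\qquad x\in\mathcal H,\qquad |w_i-p_i|\le\eps .
\end{equation}

\subsection{General Costs}
For a price cap $k\ge0$ and $x\in\mathcal H$, define
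\begin{equation}\label{V}
V_k(x)=\min\Big\{\tfrac12(x-y)^TL^\dagger(x-y):\ y\in\mathcal H,\ y_i\le S_i(k)\text{ for all }i\Big\}.
\end{equation}
The constraint set contains $x^*$, and the minimizer is unique. Although $V_k$ depends on the graph, the following bound on its derivative does not.

\begin{lemma}\label{l:V}
The minimizer in \eqref{V} satisfies $\min\{x_i,S_i(k)\}\le y_i\le S_i(k)$. Along \eqref{red}, for every $c\in\mathbb R$ and almost every $t$,
\begin{equation}\label{key}
\dot V_k\le-\sum_{i=1}^N(x_i-S_i(k))(w_i-c)\,\mathbf 1\{p_i>k\ \text{or}\ w_i>c\}.
\end{equation}
\end{lemma}

Proof: The constraints are linear, so the KKT conditions hold. They give $L^\dagger(x-y)=v+\mu1_N$, where $v\ge0$ and $v_i=0$ whenever $y_i<S_i(k)$. Multiplying by $L$ gives $x-y=Lv$. If $y_i<S_i(k)$, then $x_i-y_i=-\sum_ja_{ij}v_j\le0$. This proves the first claim.

Half the squared distance to a closed convex set is continuously differentiable. Here its derivative along $\mathcal H$ is $L^\dagger(x-y)$. Since $1_N^T(x-y)=0$,
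\[
\dot V_k=-(x-y)^Tw=-\sum_{i=1}^N(x_i-y_i)(w_i-c).
\]
If $p_i>k$, then $y_i=S_i(k)$. If $p_i\le k$, then $x_i-S_i(k)\le x_i-y_i\le0$. In the latter case, $(x_i-y_i)(w_i-c)$ is at least $(x_i-S_i(k))(w_i-c)$ when $w_i>c$, and is nonnegative otherwise. This gives \eqref{key}. $\hfill\blacksquare$

Take $c=k+\eps$. Then $w_i>c$ implies $p_i>k$, and $w_i-c\ge p_i-k-2\eps$. Hence
\begin{equation}\label{diss}
\dot V_k\le-D_k+2\eps M_k,\qquad D_k:=\sum_{i=1}^N(x_i-S_i(k))^+(p_i-k).
\end{equation}
The function $s\mapsto(x_i-S_i(s))^+$ is nonincreasing and vanishes for $s\ge p_i$. Therefore
\begin{equation}\label{DG}
D_k\ge G_k:=\int_k^\infty M_s\,ds .
\end{equation}

\begin{theorem}\label{t:convex}
Under Assumptions \ref{a1}--\ref{a3}, algorithm \eqref{alg} satisfies, for all $k>0$,
\[
\av{M_k}\le\min\{1,e^{1-k/(2\eps)}\}\,\av{M_0},\qquad \av{M_0}\le\frac{N\eps}{2m}.
\]
Consequently, $\Phi(k/\eps)$ is the least worst-case value of $\av{M_k}/\av{M_0}$ among exact linear local algorithms and algorithms \eqref{nonlin}. Algorithm \eqref{flow} attains it for all $k$ and $\eps$ simultaneously.
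\end{theorem}

Proof: Choose $T_n\to\infty$ along which the average of $M_k$ tends to $\av{M_k}$. By boundedness, we may assume that the empirical distributions of $(x(t),w(t))$ over $[0,T_n]$ converge weakly. Let $\E$ denote expectation under the limit.

The function $\mu(s)=\E M_s$ is continuous and nonincreasing, and vanishes for large $s$. Put $G(s)=\int_s^\infty\mu$. Since $V_s$ is bounded along the trajectory, averaging \eqref{diss} and using \eqref{DG} gives
\[
G(s)\le2\eps\mu(s)=-2\eps G'(s)\qquad(s\ge0).
\]
Thus $G(s)\le G(0)e^{-s/(2\eps)}\le2\eps\mu(0)e^{-s/(2\eps)}$. For $k\ge2\eps$,
\[
2\eps\mu(k)\le G(k-2\eps)\le2\eps\mu(0)e^{1-k/(2\eps)} .
\]
For smaller $k$, use $\mu(k)\le\mu(0)$. Since $\mu(k)=\av{M_k}$ and $\mu(0)\le\av{M_0}$, the first bound follows.

Along \eqref{red}, inequality \eqref{U} gives $\dot U\le-4mM_0^2/N+2\eps M_0$. Averaging and Jensen's inequality give the second bound. Optimality follows from Theorems \ref{t:lin} and \ref{t:nonlin}. $\hfill\blacksquare$

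\subsection{Quadratic Costs}
For quadratic costs the decay is four times faster.

\begin{theorem}\label{t:quad}
Under Assumptions \ref{a1}--\ref{a3} with quadratic costs, algorithm \eqref{alg} satisfies $\av{R_k}\le\Psi(k/\eps)$ for all $k>0$. No exact linear local algorithm has a smaller worst case.
\end{theorem}

Proof: Rescale so that $\eps=1$. Take a weak limit as above, along times that attain $\av{R_k}$. Draw an agent independently with probabilities $\pi_i$, and write $(p,w)$ for its pair $(p_i,w_i)$. The event $\{p\ge k\}$ is closed, so $\av{R_k}\le\Pr(p\ge k)$. Also $|p-w|\le1$.

We have $x_i-S_i(s)=(p_i-s)/f_i''$. Feasibility, the identity in \eqref{U}, and \eqref{key} with cap $s$ and $c=s$ give, respectively,
\begin{equation}\label{mom}
\E p=0,\qquad \E[pw]=0,\qquad \E\big[(p-s)(w-s)\mathbf 1\{\max(p,w)>s\}\big]\le0\quad(s\ge0).
\end{equation}
All three integrands are continuous, so passage to the limit is valid.

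Suppose $k\ge3/2$. Define
\[
Y(s)=e^{2s}\big[1+4(p-s+\tfrac12)(w-s+\tfrac12)\big].
\]
The inequality $4uv\ge-(u-v)^2$ gives $Y\ge0$, and differentiation gives $Y'(s)=8e^{2s}(p-s)(w-s)$. Let $s^*$ be the point of $[\frac12,k-1]$ nearest to $\max(p,w)$. Then
\[
Y(s^*)=Y(\tfrac12)+\int_{1/2}^{k-1}Y'(s)\mathbf 1\{\max(p,w)>s\}\,ds ,
\]
so $\E Y(s^*)\le\E Y(\frac12)=e$ by \eqref{mom}. If $p\ge k$, then $s^*=k-1$ and $w\ge k-1$, whence $Y(s^*)\ge4e^{2k-2}$. Markov's inequality gives $\Pr(p\ge k)\le\frac14e^{3-2k}$.

Suppose $0<k\le3/2$. Put $v=2-k\ge\frac12$ and $Y=v^2+p(w+2v-1)$, so that $\E Y=v^2$. If $p\le0$, then $Y\ge(p+v)^2$. If $p\ge0$, then $Y\ge(p+v-1)^2+2v-1$. Thus $Y\ge0$ always, and $Y\ge2v$ when $p\ge k$. Hence $\Pr(p\ge k)\le v/2=1-k/2$.

The last claim is part 2) of Theorem \ref{t:lin}. $\hfill\blacksquare$

\subsection{Error of an Individual Agent}
The same Lyapunov functions bound every agent's error at all large times.

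\begin{theorem}\label{t:worst}
Under Assumptions \ref{a1}--\ref{a3}, algorithm \eqref{alg} satisfies
\[
\limsup_{t\to\infty}\max_i|f_i'(x_i(t))-p^*|\le4\eps\ln\Big(6N^2\,\frac{l^2}{m^2}\,\frac{\rho_N}{\rho_2}\Big).
\]
With unit weights, this is at most $4\eps\ln(2N^5l^2/m^2)$. On a unit-weight ring with $f_i=\frac12x_i^2$, the supremum of the left side over attacks is at least $\frac\eps2\ln\frac N{2\pi}$.
\end{theorem}

Proof: Let $\theta=1/(4\eps)$, $\mathcal V=\int_0^\infty e^{\theta k}V_k\,dk$ and $\mathcal D=\int_0^\infty e^{\theta k}D_k\,dk$. The integrands vanish for $k$ above a bound on the prices. By \eqref{DG} and Fubini's theorem,
\[
\mathcal D\ge4\eps\int_0^\infty(e^{\theta k}-1)M_k\,dk .
\]
Integrate \eqref{diss} against $e^{\theta k}$ and apply this inequality to $\frac34\mathcal D$. We obtain
\[
\dot{\mathcal V}\le-\tfrac14\mathcal D+\eps\int_0^\infty(3-e^{\theta k})M_k\,dk .
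\]
Since $0\le S_i'\le1/m$ almost everywhere, the contribution of agent $i$ to the last integral is
\[
\frac1\theta\int_0^{p_i^+}S_i'(u)(3\theta u+1-e^{\theta u})\,du\le\frac1{m\theta^2}\int_0^\infty(3v+1-e^v)^+dv\le\frac{42\eps^2}m .
\]
Here we used that $(3v+1-e^v)^+$ vanishes for $v\ge2$ and is at most $3\ln3-2<1.3$.

By Lemma \ref{l:V}, the positive part of $x-y$ has entries $(x_i-S_i(k))^+$. Its positive and negative parts both have mass $M_k$, so $\|x-y\|^2\le2M_k^2$. By Assumption \ref{a1}, for each $i$,
\[
\frac{((p_i-k)^+)^2}{2\rho_Nl^2}\le V_k\le\frac{M_k^2}{\rho_2}\le\frac{ND_k}{m\rho_2}.
\]
The upper bound on $V_k$ gives
\[
\dot{\mathcal V}\le-\frac{m\rho_2}{4N}\mathcal V+\frac{42N\eps^3}m,\qquad\text{so}\qquad\limsup_{t\to\infty}\mathcal V\le\frac{168N^2\eps^3}{m^2\rho_2}.
\]
The lower bound gives, whenever $v=\theta p_i\ge3$,
\[
\mathcal V\ge\frac{64\eps^3}{\rho_Nl^2}\Big(e^v-1-v-\frac{v^2}2\Big)\ge\frac{32\eps^3e^v}{\rho_Nl^2}.
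\]
Since $168/32<6$ and $e^3<6N^2$, the bound follows for $p_i$, and by reflection for $-p_i$. For unit weights, use $\rho_N\le N$ and $\rho_2\ge4/N^2$ \cite{Mohar}.

On the ring, the impulse response from $b$ to $x$ is $-Le^{-tL}$. The worst asymptotic error of an agent is $\eps$ times the time integral of the $\ell_1$ norm of its row. Testing the row against Fourier vectors shows that this norm is at least $\rho e^{-t\rho}$ for every eigenvalue $\rho$.

The eigenvalues $4\sin^2(\pi j/N)$, $1\le j\le N/2$, start below $4\pi^2/N^2$, end at $3$ or above, and have consecutive ratios at most $4$. For $1\le t\le N^2/(4\pi^2)$, one of them therefore satisfies $t\rho\in[\frac12,2]$, and then $\rho e^{-t\rho}\ge1/(4t)$. Integration gives the last claim. $\hfill\blacksquare$

\begin{remark}
Without sensor attacks, Theorem \ref{t:worst} holds for every $\eps>0$, so $x\to x^*$ despite the actuator attacks and the unknown $g_i$.
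\end{remark}

\begin{remark}
Two restrictions of the model are necessary for these guarantees. If the attacker may bias the difference on each edge separately by $\eps$, then \eqref{flow} on a line graph settles at a price ramp of slope $\eps$. On a directed ring with $f_i=\frac12x_i^2$, the mode $\rho=1-e^{2\pi\iota/N}$ has peak frequency gain $|\rho|/\operatorname{Re}\rho=1/\sin(\pi/N)$. In both cases the error is of order $\eps N$.
\end{remark}

\section{An example}
The dispatch example of \cite{Cai} has four generators with marginal costs $3+4x_1$, $4+2x_2$, $5+x_3$ and $2+3x_4$, and total demand $145$. Take any number of copies of this system and join all generators by any connected undirected graph. The optimal price remains $73.64$. The four types carry total weights $0.12$, $0.24$, $0.48$ and $0.16$ in $R_k$. Evaluating the formulas of Theorems \ref{t:convex} and \ref{t:quad} gives the following bounds.

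\begin{center}
\begin{tabular}{l|ccccc}
$k/\eps$&1&2&3&5&10\\\hline
$\av{R_k}$, quadratic costs&$0.5$&$0.092$&$0.0125$&$2.3\times10^{-4}$&$1.1\times10^{-8}$\\
$\av{M_k}/\av{M_0}$, general costs&$1$&$1$&$0.607$&$0.224$&$0.0184$
\end{tabular}
\end{center}

For $\eps=1$, the generators with marginal cost at least $78.64$ have long-run weight at most $0.023\%$, for every number of copies. If generation limits are added as smooth convex penalties with Lipschitz gradients, the second row remains valid relative to the new optimum, however stiff the penalties are.

\section{Conclusions}
For one resource on a fixed undirected network, the damage from bounded false marginal costs obeys an exact exponential law that depends on neither the network nor the smooth strongly convex costs. The Laplacian-gradient algorithm attains this law. Exact linear local algorithms and odd increasing couplings cannot improve it, and some of them perform far worse in large networks. The lower bounds do not cover general nonlinear dynamic algorithms, time-varying gains, or designs tuned to the network size. Those cases, and several coupled resources, are left open.

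\end{document}
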